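\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The finite-sample price of an unknown noise spectrum\\ in open loop identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In system identification, the noise spectrum is rarely known. In open loop this is asymptotically harmless for a fixed rational spectrum. We ask what is lost at a given sample size when the spectrum is arbitrary. For a scalar plant and a Gaussian input with rational spectrum, we show that the loss is a constant factor in the number of samples. The method minimizes the determinant of the Gram matrix of residual windows. Suppose that a test knowing the spectrum of a stationary Gaussian noise separates two plants from $n$ samples with error probability $p\le1/16$. Then the method does so from $46(n+\tau)$ samples, where $\tau$ measures the memory of the plants and the input filter. No method can replace $46$ by a number below $3/2$. For a rational plant of known order, the method with $N$ samples approximately attains the Gaussian Cram\'er--Rao bound of $N/n$ known-spectrum experiments of length $n$. This requires only that the bound be small and that $n$ and $N/n$ be large, with thresholds independent of the noise. Both guarantees rest on a determinant inequality valid for every disturbance sequence.
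\end{abstract}

\section{Introduction}

With Gaussian noise and correct model orders, the prediction error method (PEM) is asymptotically efficient~\cite{ljung}. It gains its accuracy by weighting each frequency with the inverse of the noise spectrum. The difficulty is that the user often knows much less about the noise than about the plant.

One remedy is to estimate a high order ARX model and then reduce it~\cite{wahlberg,zhu}. Everitt, Galrinho and Hjalmarsson~\cite{egh} show that, in open loop, one Steiglitz--McBride iteration suffices for the reduction to be asymptotically efficient. Related results hold for weighted null-space fitting~\cite{wnsf} and sequential decoupling~\cite{mu}. In time series regression, adaptation to an unknown spectrum goes back to Hannan~\cite{hannan} and extends to long memory~\cite{hr}. Adaptation to the unknown density of white noise is treated in~\cite{liumu}.

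These results fix the noise and let the sample size $N$ grow. In~\cite{egh}, for example, the noise filter is rational, stable and inversely stable, and the ARX order satisfies $n^{4+\delta}/N\to0$. How large $N$ must be then depends on the spectrum, which is the very thing that is unknown. The theory says nothing about a record whose noise has many narrow resonances, deep notches or a very large dynamic range. Yet it is for such noise that knowing the spectrum helps most.

Another line of work uses a random input to cope with arbitrary disturbances~\cite{gp}. The closest finite-sample result known to us is that of Simchowitz, Boczar and Recht~\cite{sbr}. They bound the error of pre-filtered least squares estimates of Markov parameters by the performance of the best regularized pre-filter, up to dimensional and logarithmic factors. This is not a comparison with the best procedure that knows the noise. Such comparisons are made in universal decoding~\cite{fl}, for asymptotic error exponents over restricted families of channels.

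We therefore ask how many more samples are needed, in the worst case over \emph{all} noise spectra, to match a user who knows the spectrum. It is not clear that a bounded factor suffices, since the covariance of $N$ samples has $N$ free parameters and only one record is available. We answer the question for scalar plants in open loop, excited by a Gaussian input with rational spectrum.

The paper makes four contributions. First, we prove a reverse Jensen inequality for the determinant of a randomly perturbed Hankel Gram matrix (Theorem~\ref{thm:det}). It holds for every disturbance sequence, and for windows of length proportional to $N$. Second, for choosing between two plants in stationary Gaussian noise, we show that an unknown spectrum costs a factor between $3/2$ and $46$ in sample size, apart from the memory of the plants and the input filter (Theorems~\ref{thm:test} and~\ref{thm:lower}). Third, for a rational plant of known order, we obtain an efficiency result that is uniform over the noise, as long as the information is large (Theorem~\ref{thm:est} and Corollary~\ref{cor:stat}). It allows any window $n\to\infty$ with $n=o(N)$, and it concerns the global minimizer of a non-convex criterion. Fourth, we show that least squares iterations achieve the same accuracy, up to an exponentially small noise floor (Theorem~\ref{thm:ls}). This last result needs bounded noise power, a $\sqrt N$-consistent initialization, and $\log N\ll n\ll N/\log N$.

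\section{Preliminaries}

\begin{assumption}[True system]\label{as:sys}
The scalar signals satisfy
\[
y_t=G^\circ(q)u_t+v_t,\qquad t=1,\dots,N,
\]
where $G^\circ$ is a stable rational function of the delay $q^{-1}$. All filters are at rest before $t=1$.
\end{assumption}

\begin{assumption}[Input]\label{as:in}
The input is $u_t=F_u(q)w_t$, where $F_u\neq0$ is stable and rational, and $w_1,\dots,w_N$ are independent standard Gaussian variables, independent of $v$.
\end{assumption}

There is no standing assumption on the noise. Unless we say otherwise, $v$ is an arbitrary fixed vector in $\Rb^N$, and probabilities refer to $w$. When $v$ is a zero mean wide-sense stationary process, $\Sigma_v$ denotes the covariance matrix of $n$ consecutive samples.

For parameter estimation, we use the plant model of~\cite{egh}.

\begin{assumption}[Model set]\label{as:mod}
The model is
\[
G(q,\theta)=\frac{L(q,\theta)}{F(q,\theta)}=\frac{l_1q^{-1}+\dots+l_mq^{-m}}{1+f_1q^{-1}+\dots+f_mq^{-m}},\qquad
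\theta=[f_1\ \dots\ f_m\ \ l_1\ \dots\ l_m]^\top\in\Theta,
\]
where $\Theta\subset\Rb^d$, $d=2m$, is compact and $1/F(q,\theta)$ is stable on $\Theta$. The plant $G^\circ=G(q,\theta_\circ)=L^\circ/F^\circ$ has order exactly $m$, and $\theta_\circ$ is interior to $\Theta$.
\end{assumption}

We say that a real filter $\Delta$ has \emph{memory at most $\tau$} if it can be written as
\begin{equation}\label{eq:mem}
\Delta(q)=\frac{P(q^{-1})}{\prod_{i=1}^k(1-p_iq^{-1})},\qquad \deg P\le k,\quad |p_i|<1,\quad \sum_{i=1}^k\frac{1+|p_i|}{1-|p_i|}\le\tau .
\end{equation}
An FIR filter of order $k$ has memory at most $k$. We write $\Sigma_\Delta$ for the $n\times n$ Toeplitz covariance matrix with spectrum $|\Delta|^2$. For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\norm{\cdot}$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms.

\section{Identification with a Known Noise Spectrum}

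Our benchmark is a user who has $n$ samples, and who knows that the noise is Gaussian with covariance $\Sigma_v$. We consider first a choice between two plants, and then parameter estimation.

\subsection{Choosing between two plants}

Let the candidates be $G^\circ$ and $G\ne G^\circ$, and put $\Delta=(G-G^\circ)F_u$. Their noise-free outputs differ by $x=[(\Delta w)_1\ \dots\ (\Delta w)_n]^\top$. The likelihood ratio test minimizes the average of the two error probabilities, and the minimum is
\begin{equation}\label{eq:pn}
p_n=\E\,\mathcal Q(r/2),\qquad r^2=\lim_{\eta\downarrow0}x^\top(\Sigma_v+\eta I)^{-1}x\in[0,\infty],
\end{equation}
where $\mathcal Q$ is the standard Gaussian tail function.

\subsection{Parameter estimation}

With $\Gamma_m=[q^{-1}\ \dots\ q^{-m}]^\top$, define
\[
\Psi=\frac{F_u}{F^\circ}\begin{bmatrix}-G^\circ\Gamma_m\\ \Gamma_m\end{bmatrix}.
\]
The identity behind the Steiglitz--McBride method can then be written as
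\begin{equation}\label{eq:sm}
\Delta_\theta:=\big(G(q,\theta)-G^\circ\big)F_u=\frac{F^\circ}{F(q,\theta)}\,(\theta-\theta_\circ)^\top\Psi .
\end{equation}
Because $G^\circ$ has order $m$, the components of $\Psi$ are linearly independent. For an $n\times n$ matrix $S\succ0$, let
\begin{equation}\label{eq:M}
M_n(S)=\frac1{2\pi}\int_{-\pi}^{\pi}\Psi\Psi^*\,\frac{\Gamma_n^*S^{-1}\Gamma_n}{n}\,d\omega ,
\qquad\text{so that}\qquad
n\,\lambda^\top M_n(S)\lambda=\tr\big(S^{-1}\Sigma_{\lambda^\top\Psi}\big).
\end{equation}
The Fisher information of $n$ samples is $nM_n(\Sigma_v)$ if the input is stationary, and is no larger if it starts from rest. Hence $[NM_n(\Sigma_v)]^{-1}$ is a Cram\'er--Rao bound for $N/n$ independent experiments of length $n$ with known spectrum.

The weight in~\eqref{eq:M} is the inverse of Capon's spectrum~\cite{capon}. By the Cauchy--Schwarz inequality, that spectrum is at most the Fej\'er mean $\Gamma_n^*\Sigma_v\Gamma_n/n$, which tends almost everywhere to the spectral density $\Phi_v$. So, for a fixed noise with $1/\Phi_v$ integrable,
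\begin{equation}\label{eq:CR}
M_n(\Sigma_v)\succeq M_{\rm CR}-o(1)I,\qquad M_{\rm CR}=\frac1{2\pi}\int_{-\pi}^\pi\frac{\Psi\Psi^*}{\Phi_v}\,d\omega .
\end{equation}
For rational $\Phi_v$, $M_{\rm CR}^{-1}$ is the asymptotic covariance of PEM and of the method in~\cite{egh}.

\section{The Determinant Method}\label{sec:method}

Fix a window length $n$ and let $T=N-n+1$. For $x\in\Rb^N$, let $H(x)$ be the $T\times n$ matrix with rows $[x_t\ \dots\ x_{t-n+1}]$, $t=n,\dots,N$, and put
\[
R(x)=\frac1TH(x)^\top H(x).
\]
The method selects the plant that minimizes
\begin{equation}\label{eq:V}
V_N(G)=\log\det R(y-Gu),
\end{equation}
with $\log0=-\infty$. Under Assumption~\ref{as:mod} we write $V_N(\theta)$, and $\hat\theta_N$ denotes any measurable minimizer over $\Theta$. Knowledge of $F_u$ is not needed to compute~\eqref{eq:V}.

Gram--Schmidt orthogonalization of the columns of $H$ shows that $V_N$ is the sum of the logarithmic least squares losses of autoregressions of orders $0,\dots,n-1$, fitted to the residual. Thus the method is a version of PEM that uses all noise model orders below $n$ at once. The criterion has well-known relatives: the determinant criterion of multiresponse regression~\cite{bd}, and the log-determinant heuristic for low Hankel rank~\cite{fhb}. Our contribution is its analysis when the windows overlap and the noise is arbitrary.

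The search involves only the $2m$ plant parameters, but it is non-convex. We therefore also consider the following procedure, where $\varepsilon(\theta)=y-G(q,\theta)u$. Starting from $\hat\theta^0_N$, for $k=1,\dots,K$:
\begin{enumerate}
\item compute the weight $W_k=[R(\varepsilon(\hat\theta_N^{k-1}))+2^{-k}I]^{-1}$;
\item update the estimate by linear least squares,
\[
\hat\theta_N^k=\hat\theta_N^{k-1}+\argmin_{\delta}\ \tr\Big[W_k\,R\big(\varepsilon(\hat\theta_N^{k-1})-\delta^\top\nabla_\theta G(q,\hat\theta_N^{k-1})u\big)\Big].
\]
\end{enumerate}
The decreasing regularization is borrowed from iteratively reweighted rank minimization~\cite{mf}.

\section{Finite-Sample Properties}

By Jensen's inequality, $\E\log\det R(v+\Delta w)\le\log\det(R(v)+\Sigma_\Delta)$. Our basic result is an inequality in the opposite direction, with exponential tails.

\begin{theorem}\label{thm:det}
Let $w$ be as in Assumption~\ref{as:in}, let $\Delta\neq0$ have memory at most $\tau$, and let $\alpha>0$ satisfy
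\[
\gamma:=1-(15+2\alpha)\frac{n+\tau}{T}>0 .
\]
Then, for every $v\in\Rb^N$,
\[
\E\big[\det R(v+\Delta w)^{-\alpha}\big]\le\det\big(R(v)+\gamma\Sigma_\Delta\big)^{-\alpha}.
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{ap:det}.
\end{proof}

The proof shows that a negative power of $\det R(x)$ is superharmonic for the diffusion driven by $\Delta w$. For unstructured matrices, the corresponding property is known from shrinkage estimation, where it goes back to Stein~\cite{mk}. Here only $N$ random variables perturb the $Tn$ entries of $H$, and the proof uses the commutativity of filters to make up for this. The sample covariance is never required to be accurate in spectral norm, which is why no logarithms or condition numbers appear.

The next two theorems determine the price of an unknown spectrum up to a constant.

\begin{theorem}\label{thm:test}
Let Assumptions~\ref{as:sys} and~\ref{as:in} hold, and let $v$ be any zero mean stationary Gaussian process. Let $G\neq G^\circ$ be such that $(G-G^\circ)F_u$ has memory at most $\tau$. If $N\ge46(n+\tau)$, then
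\[
\Pr\big(V_N(G)\le V_N(G^\circ)\big)\le16\,p_n^2 .
\]
In particular, this probability is at most $p_n$ whenever $p_n\le1/16$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{ap:test}.
\end{proof}

The window can be chosen as $n=\lfloor N/46-\tau\rfloor$, without reference to the noise. Since one criterion serves all pairs of plants, the bounds can be summed over any finite set of candidates that satisfy the memory bound.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:sys} and~\ref{as:in} hold, let $n\ge3$ be odd, and let $N\le3(n-1)/2$. Suppose that the first $n$ impulse response coefficients of $(G-G^\circ)F_u$ are not all zero. For every test between $G^\circ$ and $G$ based on $N$ samples and every $\epsilon>0$, there is a stable Gaussian autoregressive noise for which $p_n\le\epsilon$, while the average error probability of the test is at least $1/2-\epsilon$.
\end{theorem}
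\begin{proof}
Given in Appendix~\ref{ap:lower}.
\end{proof}

We turn to parameter estimation. The accuracy is governed by the Capon spectrum of the disturbance that actually occurred.

\begin{theorem}\label{thm:est}
Let Assumptions~\ref{as:sys}--\ref{as:mod} hold. For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon,\Theta,\theta_\circ,F_u$, such that the following holds for all $n\ge C$, all $N\ge Cn$ and all $v\in\Rb^N$.
\begin{enumerate}
\item[(a)] If $R(v)$ is singular, then $\hat\theta_N=\theta_\circ$ with probability one.
\item[(b)] If $R(v)\succ0$ and $NM_n(R(v))\succeq CI$, there is a zero mean Gaussian vector $Z$ with $\E ZZ^\top\preceq I$ such that
\[
\Pr\Big(\big|[NM_n(R(v))]^{1/2}(\hat\theta_N-\theta_\circ)-Z\big|>\epsilon\Big)\le\epsilon .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{ap:est}.
\end{proof}

\begin{corollary}\label{cor:stat}
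Let Assumptions~\ref{as:sys}--\ref{as:mod} hold. For every $\epsilon>0$ there is $C=C(\epsilon,\Theta,\theta_\circ,F_u)$ with the following property. Let $n\ge C$ and $N\ge Cn$, and let $v$ be any zero mean wide-sense stationary process with $\Sigma_v\succ0$ and $NM_n(\Sigma_v)\succeq CI$. Then
\[
\Pr\Big(\big|[NM_n(\Sigma_v)]^{1/2}(\hat\theta_N-\theta_\circ)-\tilde Z\big|>\epsilon\Big)\le\epsilon,
\]
where $\tilde Z$ is zero mean Gaussian given $v$, and $\E\tilde Z\tilde Z^\top\preceq I$.
\end{corollary}
\begin{proof}
Given in Appendix~\ref{ap:cor}.
\end{proof}

The noise need not be Gaussian or ergodic, and its law may change with $N$. Taking $N=\lceil Cn\rceil$ shows that for estimation, too, the price is a factor that does not depend on the noise. For a fixed spectrum as in~\eqref{eq:CR}, the leading term of $\sqrt N(\hat\theta_N-\theta_\circ)$ has covariance at most $M_{\rm CR}^{-1}+o(1)I$ for every choice of $n\to\infty$ with $n/N\to0$.

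Finally, a slightly narrower range of windows allows us to avoid the non-convex search.

\begin{theorem}\label{thm:ls}
Let Assumptions~\ref{as:sys}--\ref{as:mod} hold, and let $N\to\infty$ with $n/\log N\to\infty$, $N/(n\log N)\to\infty$ and $1\le K\le N$. Let $v=v^{(N)}$ be any vectors with $|v|^2/N$ bounded, and suppose that $\hat\theta^0_N-\theta_\circ=O_p(N^{-1/2})$. Then the iterations of Section~\ref{sec:method} satisfy
\[
\big[NM_n(R(v)+2^{-K}I)\big]^{1/2}(\hat\theta_N^K-\theta_\circ)=Z_N+o_p(1),
\]
where $Z_N$ is zero mean Gaussian with $\E Z_NZ_N^\top\preceq I$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{ap:ls}.
\end{proof}

A user who generates the input knows $w$ and $F_u$, and can initialize by correlation analysis. Indeed, $N^{-1}\sum_ty_tw_{t-j}$ estimates coefficient $j$ of $G^\circ F_u$ with error $O_p(N^{-1/2})$ whenever $|v|^2/N$ is bounded, and $\theta_\circ$ is a smooth function of the first $2m$ Markov parameters of $G^\circ$.

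\section{Example}

Let $v$ be white noise of variance $\sigma^2$ plus $k$ sinusoids with independent uniform phases. Their frequencies and amplitudes are unknown and may depend on $N$. We assume no separation between the frequencies and no bound on the amplitudes.

Let $\Pi$ be the orthogonal projection in $\Rb^n$ onto the span of the corresponding sines and cosines. Then $\Sigma_v^{-1}\succeq\sigma^{-2}(I-\Pi)$, and the mean of $\Gamma_n^*\Pi\Gamma_n$ over frequency is $\tr\Pi\le2k$. Hence
\[
M_n(\Sigma_v)\succeq\frac1{\sigma^2}\left[\frac1{2\pi}\int_{-\pi}^\pi\Psi\Psi^*d\omega-\frac{2k}{n}\sup_\omega|\Psi|^2\,I\right].
\]
If $k=o(N)$, we can take $n\to\infty$ with $k\ll n\ll N$. By Corollary~\ref{cor:stat}, the plant is then estimated, to first order, as accurately as PEM would estimate it with the sinusoids absent. An autoregressive filter needs order $2k$ to cancel them, so this case lies well outside the range $n^{4+\delta}/N\to0$.

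\section{Conclusion}

We have studied open loop identification with a Gaussian input when nothing is known about the noise spectrum. A single determinant criterion matches a user who knows the spectrum, at the cost of a constant factor in the number of samples, and some such factor is unavoidable. For a choice between two plants in Gaussian noise, the factor lies between $3/2$ and $46$, apart from the memory term. For estimation, our factor depends on the plant, the model set, the input filter and the required accuracy, but not on the noise.

We have not determined the exact factor, or whether the logarithms in Theorem~\ref{thm:ls} can be removed. Non-Gaussian inputs and closed loop data also remain open.

\appendix

\section{Auxiliary lemmas}

We identify a sequence $(f_t)$ with the function $f(z)=\sum_tf_tz^t$ on the unit circle, so that filtering is multiplication. For such functions, $\norm f$ is the norm in $L^2(d\omega/2\pi)$. Throughout, $\kappa=n+\tau$.

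\begin{lemma}\label{lem:K}
Let $p_1,\dots,p_k$ be as in~\eqref{eq:mem}, and let $\Kc=\{P(z)/\prod_i(1-p_iz):\deg P<n+k\}$. Then $\Kc$ has an orthonormal basis $\{e_l\}$ with $\sum_l|e_l(z)|^2\le\kappa$ on the unit circle. Moreover, every $f\in\Kc$ satisfies
\[
|f(z)|^2\le\kappa\norm f^2,\qquad \sum_tt|f_t|^2\le\kappa\norm f^2 .
\]
\end{lemma}

\begin{proof}
Append $n$ zeros to the list of poles, and take the Takenaka--Malmquist basis~\cite{ng}
\[
e_l(z)=\frac{\sqrt{1-|p_l|^2}}{1-p_lz}\prod_{i<l}\frac{z-\bar p_i}{1-p_iz},\qquad l=1,\dots,n+k .
\]
Then $\chi:=\sum_l|e_l|^2=\sum_l(1-|p_l|^2)/|1-p_lz|^2\le\kappa$, which also gives the pointwise bound.

Let $B=\prod_{l}(z-\bar p_l)/(1-p_lz)$. At $z=e^{i\omega}$ we have $-i\,dB/d\omega=\chi B$. Put $\mathcal D(f)=\sum_t t|f_t|^2=\frac1{2\pi}\int\bar f\,(-i\,df/d\omega)\,d\omega$. The product rule gives
\[
\mathcal D(B\bar f)=\frac1{2\pi}\int\chi|f|^2d\omega-\mathcal D(f).
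\]
For $f\in\Kc$, the function $B\bar f$ has no negative powers of $z$, so the left side is nonnegative.
\end{proof}

For $S\succ0$, regard the columns of $S^{-1/2}$ as polynomials $a_1,\dots,a_n$ of degree below $n$, and define
\[
\norm\Delta_S^2=\tr(S^{-1}\Sigma_\Delta)=\sum_j\norm{a_j\Delta}^2 .
\]
For any stable filter $\phi$, the ratio $\norm{\phi\Delta}_S/\norm\Delta_S$ lies between $\min|\phi|$ and $\max|\phi|$ on the circle.

\begin{lemma}\label{lem:main}
Let $x\in\Rb^N$ and $S\succ0$ be fixed, with $S\succeq R(x)$. Let $\Delta$ have memory at most $\tau$, and let $T\ge9\kappa$. Put
\[
Q=T^{-1/2}H(x)S^{-1/2},\qquad X=X(\Delta)=T^{-1/2}H(\Delta w)S^{-1/2}.
\]
Then:
\begin{enumerate}
\item[(a)] $\E(\tr Q^\top X)^2\le(\kappa/T)\norm\Delta_S^2$;
\item[(b)] $\E\norm{Q^\top X}_F^2\le7(\kappa/T)\norm\Delta_S^2$;
\item[(c)] $\norm X_F^2=w^\top\Omega w$ with $\Omega\succeq0$, where
\[
(1-\kappa/T)\norm\Delta_S^2\le\tr\Omega\le\norm\Delta_S^2,\qquad
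\norm\Omega\le(\kappa/T)\norm{S^{-1/2}\Sigma_\Delta S^{-1/2}}\le(\kappa/T)\norm\Delta_S^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b_j=a_j\Delta\in\Kc$. Let $g_i$ be column $i$ of $Q$, viewed as a sequence. It equals $T^{-1/2}(a_ix)_t$ for $n\le t\le N$ and is zero elsewhere. Since $Q^\top Q\preceq I$,
\begin{equation}\label{eq:bessel}
\Big\lVert\sum_ic_ig_i\Big\rVert^2\le\sum_i|c_i|^2,\qquad \sum_i|\langle g_i,f\rangle|^2\le\norm f^2 .
\end{equation}
Entry $(i,j)$ of $Q^\top X$ is $T^{-1/2}\langle g_i\bar b_j,w\rangle$. Therefore
\begin{equation}\label{eq:var}
T\,\E(\tr Q^\top X)^2\le\Big\lVert\sum_jg_j\bar b_j\Big\rVert^2,\qquad
T\,\E\norm{Q^\top X}_F^2\le\sum_{i,j}\norm{g_ib_j}^2 .
\end{equation}

(a) Expand $b_j=\sum_lc_{jl}e_l$. Then $\sum_jg_j\bar b_j=\sum_lr_l\bar e_l$ with $r_l=\sum_j\bar c_{jl}g_j$. The pointwise Cauchy--Schwarz inequality and~\eqref{eq:bessel} give
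\begin{equation}\label{eq:a}
\Big\lVert\sum_jg_j\bar b_j\Big\rVert^2\le\kappa\sum_l\norm{r_l}^2\le\kappa\sum_{j,l}|c_{jl}|^2=\kappa\norm\Delta_S^2 .
\end{equation}

(b) Let $h_{ij}=g_ib_j-g_jb_i=\Delta\,(g_ia_j-g_ja_i)$. Lagrange's identity, integrated over the circle, reads
\begin{equation}\label{eq:lag}
\sum_{i,j}\norm{g_ib_j}^2=\Big\lVert\sum_jg_j\bar b_j\Big\rVert^2+\frac12\sum_{i,j}\norm{h_{ij}}^2 .
\end{equation}
For $2n-1\le t\le N$, both $(g_ia_j)_t$ and $(g_ja_i)_t$ equal $T^{-1/2}(a_ia_jx)_t$. So $g_ia_j-g_ja_i$ is supported on $[n,2n-2]\cup[N+1,N+n-1]$, and
\[
h_{ij}\in\Kc_1+\Kc_2,\qquad \Kc_1=z^n\Kc,\quad\Kc_2=z^{n+T}\Kc .
\]
By Lemma~\ref{lem:K}, at most a fraction $\kappa/T\le1/9$ of the energy of any $f\in\Kc$ lies at times $t\ge T$. Hence $|\langle f_1,f_2\rangle|\le\frac13\norm{f_1}\norm{f_2}$ for $f_1\in\Kc_1$ and $f_2\in\Kc_2$. It follows that $h=f_1+f_2$ satisfies $\norm{f_1}^2+\norm{f_2}^2\le\frac32\norm h^2$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto $\Kc_1,\Kc_2$. From $\norm h^2=\langle\Pi_1h,f_1\rangle+\langle\Pi_2h,f_2\rangle$ we obtain
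\[
\norm h^2\le\tfrac32\big(\norm{\Pi_1h}^2+\norm{\Pi_2h}^2\big).
\]
If $\Pi$ projects onto $z^s\Kc$, then~\eqref{eq:bessel} gives
\[
\sum_i\norm{\Pi(g_ib_j)}^2=\sum_{l}\sum_i|\langle g_i,\bar b_jz^se_l\rangle|^2\le\sum_l\norm{b_je_l}^2\le\kappa\norm{b_j}^2 .
\]
Thus $\sum_{i,j}\norm{\Pi h_{ij}}^2\le4\kappa\norm\Delta_S^2$, and so $\sum_{i,j}\norm{h_{ij}}^2\le12\kappa\norm\Delta_S^2$. Together with \eqref{eq:var}--\eqref{eq:lag}, this proves (b).

(c) We have $\tr\Omega=T^{-1}\sum_j\sum_{t=n}^N\sum_{s<t}b_{j,s}^2$. This falls short of $\norm\Delta_S^2$ by at most $T^{-1}\sum_j\sum_ss\,b_{j,s}^2\le(\kappa/T)\norm\Delta_S^2$. Also, $\norm\Omega\le T^{-1}\sup_z\sum_j|b_j(z)|^2$, and
\[
\sum_j|b_j(z)|^2=\sup_{|c|=1}\Big|\sum_jc_jb_j(z)\Big|^2\le\kappa\sup_{|c|=1}\Big\lVert\sum_jc_jb_j\Big\rVert^2=\kappa\norm{S^{-1/2}\Sigma_\Delta S^{-1/2}} .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{ap:det}

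Since $\gamma>0$, we have $T>15\kappa$. Fix $\eta>0$. For $s\in[0,1]$ and $x\in\Rb^N$, let
\[
S(s,x)=R(x)+(1-s)\gamma\Sigma_\Delta+\eta I,\qquad f(s,x)=\log\det S(s,x).
\]
Let $x_s=v+\Delta\mathcal W_s$, where $\mathcal W$ is a standard Brownian motion in $\Rb^N$. Then $x_1$ has the law of $v+\Delta w$, and the generator of $x_s$ is
\[
\mathcal L\phi(x)=\tfrac12\,\E\,\partial_\epsilon^2\,\phi(x+\epsilon\Delta w)\big|_{\epsilon=0}.
\]
Fix $(s,x)$, take $Q$ and $X$ from Lemma~\ref{lem:main} with $S=S(s,x)$, and put $A=Q^\top X$. Then
\begin{align*}
f(s,x+\epsilon\Delta w)-f(s,x)&=\log\det\big(I+\epsilon(A+A^\top)+\epsilon^2X^\top X\big)\\
&=2\epsilon\tr A+\epsilon^2\big(\norm X_F^2-\tfrac12\norm{A+A^\top}_F^2\big)+O(\epsilon^3).
\end{align*}
Moreover, $\partial_sf=-\gamma\norm\Delta_S^2$. By Lemma~\ref{lem:main}, the function $\phi=e^{-\alpha f}$ therefore satisfies
\begin{align*}
\frac{(\partial_s+\mathcal L)\phi}{\alpha\phi}
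&\le\gamma\norm\Delta_S^2-\E\norm X_F^2+2\,\E\norm A_F^2+2\alpha\,\E(\tr A)^2\\
&\le\Big(\gamma-1+(1+14+2\alpha)\frac\kappa T\Big)\norm\Delta_S^2=0 .
\end{align*}
By It\^o's formula, $\phi(s,x_s)$ is a nonnegative local supermartingale. Hence $\E\phi(1,x_1)\le\phi(0,v)$. Letting $\eta\downarrow0$ and using monotone convergence gives the result. \qed

\section{Proof of Theorem~\ref{thm:test}}\label{ap:test}

Take $\alpha=3/2$. Since $T\ge45\kappa$, we have $\gamma\ge3/5$. Put $\Lambda=\frac35\Sigma_\Delta$ and
\[
\psi(S)=\log\det(S+\Lambda)-\log\det S=\int_0^1\tr\big[\Lambda(S+s\Lambda)^{-1}\big]ds ,
\]
with $\psi=\infty$ for singular $S$. We condition on $v$ and apply Markov's inequality and Theorem~\ref{thm:det} to the residual $v-\Delta w$. This shows that the error probability $p$ satisfies $p\le\E e^{-\frac32\psi(R(v))}$.

The integral formula shows that $\psi$ is convex. We use its tangent at $S_0=3(\Sigma_v+\eta I)$, where $\eta>0$:
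\[
\psi(R(v))\ge\psi(S_0)+\tr(WS_0)-\tr(WR(v)),\qquad W=S_0^{-1}-(S_0+\Lambda)^{-1}\succeq0 .
\]
Let $\mu_i$ be the eigenvalues of $(\Sigma_v+\eta I)^{-1}\Sigma_\Delta$. Then $\psi(S_0)=\sum_i\log(1+\mu_i/5)$, and $WS_0$ has eigenvalues $t_i=\mu_i/(5+\mu_i)$.

The quantity $\tr(WR(v))$ is an average of terms $\varphi^\top W\varphi$, where each window $\varphi$ has law $\mathcal N(0,\Sigma_v)$. By Jensen's inequality,
\[
\E e^{\frac32\tr(WR(v))}\le\det(I-3W\Sigma_v)^{-1/2}\le\det(I-WS_0)^{-1/2}=\prod_i(1+\mu_i/5)^{1/2}.
\]
Since $(1+\mu_i/5)e^{3t_i/2}\ge(1+\mu_i/5)(1+3t_i/2)=1+\mu_i/2$, we get
\[
p\le\prod_i\big[(1+\mu_i/5)e^{3t_i/2}\big]^{-1}\le\prod_i(1+\mu_i/2)^{-1}.
\]

The vector $x$ in~\eqref{eq:pn} is Gaussian with covariance at most $\Sigma_\Delta$. Hence
\[
\prod_i(1+\mu_i/2)^{-1/2}\le\E\exp\big(-x^\top(\Sigma_v+\eta I)^{-1}x/4\big).
\]
Letting $\eta\downarrow0$ gives $p\le(\E e^{-r^2/4})^2$. Finally, Craig's formula~\cite{craig} states that $\mathcal Q(s)=\frac1\pi\int_0^{\pi/2}e^{-s^2/(2\sin^2\vartheta)}d\vartheta$ for $s\ge0$. Keeping only $\vartheta\ge\pi/4$ gives $\mathcal Q(s)\ge\frac14e^{-s^2}$. Thus $\E e^{-r^2/4}\le4p_n$. \qed

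\section{Proof of Theorem~\ref{thm:lower}}\label{ap:lower}

Write $n=2k+1$. Since a test may ignore samples, we can assume $N=3k$. Let
\[
\zeta_t=\sum_{i=1}^k(\xi_i\cos\omega_it+\xi_i'\sin\omega_it),\qquad t=1,\dots,N,
\]
where the $\xi_i,\xi_i'$ are standard Gaussian, the $\omega_i$ are uniform on $(0,\pi)$, and all are independent.

We first show that $\zeta$ has a density on $\Rb^N$. Fix distinct frequencies, and let $U$ be the $2k$-dimensional span of the sines and cosines. Let $\mathcal A_i=\{t\cos\omega_it,\ t\sin\omega_it\}$. For $\mathcal I\subset\{1,\dots,k\}$, the space $U$ and the sets $\mathcal A_i$, $i\in\mathcal I$, span the solutions of a linear recurrence of order $2k+2|\mathcal I|$. So $\bigcup_{i\in\mathcal I}\mathcal A_i$ has rank $\min(k,2|\mathcal I|)\ge|\mathcal I|$ in $\Rb^N/U$.

Rado's theorem~\cite{rado} states that, under this rank condition, one can choose linearly independent representatives, one from each $\mathcal A_i$. Up to sign, the representatives are the derivatives $\partial\zeta/\partial\omega_i$ at $(\xi_i,\xi_i')=(0,1)$ or $(1,0)$. Hence the analytic map $(\omega,\xi,\xi')\mapsto\zeta$ has a Jacobian of rank $N$ at one point, and therefore almost everywhere. It follows that $\zeta$ has a density.

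Now let $v=a\zeta+\eta e$, where $e$ is independent standard Gaussian white noise. Given $w$, the total variation distance between the laws of $y$ under the two plants is at most that between $\zeta$ and $\zeta+\Delta w/a$. This tends to zero as $a\to\infty$, because translation is continuous in $L^1$. By dominated convergence, we can fix $a$ so that, for every $\eta$, the error probability of the test, averaged over the two plants and over $\omega$, is at least $1/2-\epsilon/2$.

Given $\omega$, the noise is stationary and Gaussian. The range of the map from $w$ to the vector $x$ in~\eqref{eq:pn} contains $[0\ \dots\ 0\ 1]^\top\in\Rb^n$. This vector is not a sum of $k$ sinusoids, since it has $2k$ consecutive zeros. So, with probability one, $x$ lies outside the span of the sinusoids, and $p_n\to0$ as $\eta\downarrow0$. Fix $\eta>0$ such that $p_n\le\epsilon$ outside a set of $\omega$ of probability $\epsilon/2$. Then some $\omega$ has both $p_n\le\epsilon$ and an average error probability of at least $1/2-\epsilon$.

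For this $\omega$, the covariance of $v_1,\dots,v_N$ is Toeplitz and positive definite. By the Levinson recursion, it is also the covariance of a stable autoregression. \qed

\section{Proof of Theorem~\ref{thm:est}}\label{ap:est}

We follow the scheme of Ibragimov and Has'minskii~\cite{ih}, with Theorem~\ref{thm:det} in place of their bound on the likelihood ratio. Let $\Theta^+$ be a bounded open neighborhood of $\Theta$ on whose closure $1/F$ is stable. All filters below have memory at most a fixed $\tau$. The constants $c,C$ do not depend on $n$, $N$ or $v$. It suffices to consider an arbitrary sequence of problems with $n\to\infty$ and $\beta:=N/n\to\infty$. Along it, $\beta\kappa/T\to1$.

\subsection{Singular residuals}

By Theorem~\ref{thm:det} with $\alpha=d$, the expectation of $\det R(\varepsilon(\theta))^{-d}$ is locally bounded on $\Theta^+\setminus\{\theta_\circ\}$. So, with probability one, this function of $\theta$ is locally integrable there. If the determinant vanished at some $\theta_1\neq\theta_\circ$, it would be $O(|\theta-\theta_1|)$ nearby, which contradicts integrability. Hence, with probability one, $V_N(\theta)>-\infty$ for all $\theta\ne\theta_\circ$. This proves (a).

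For (b), let $S=R(v)\succ0$ and $M=M_n(S)$, and assume that $\norm{(NM)^{-1}}\to0$. Put
\[
h=(NM)^{1/2}(\theta-\theta_\circ),\qquad \ell(h)=\beta\,[V_N(\theta)-V_N(\theta_\circ)],\qquad D(h)=\log\det(I+S^{-1}\Sigma_{\Delta_\theta}).
\]
By \eqref{eq:M}, $\norm{(\theta-\theta_\circ)^\top\Psi}_S^2=|h|^2/\beta$. Then~\eqref{eq:sm} gives, on $\Theta^+$,
\begin{equation}\label{eq:sizes}
\frac{c|h|^2}\beta\le\norm{\Delta_\theta}_S^2\le\frac{C|h|^2}\beta,\qquad
\norm{\partial_{h_i}\Delta_\theta}_S\le\frac{C(1+|h|)}{\sqrt\beta},\qquad
\log\Big(1+\frac{c|h|^2}\beta\Big)\le D(h)\le\frac{C|h|^2}\beta .
\end{equation}
With $Q$ and $X=X(\Delta_\theta)$ from Lemma~\ref{lem:main} at $x=v$, we have
\[
\ell(h)=\beta\log\det(I+B),\qquad B=X^\top X-Q^\top X-X^\top Q .
\]
Below, $\norm\cdot_r$ is the $L^r$ norm of a random variable.

\subsection{Moments of the gradient}

We claim that, for each fixed $r\ge1$ and all large $N$, uniformly on $\Theta^+$,
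\begin{equation}\label{eq:grad}
\norm{\nabla\ell(h)}_r\le C_r(1+|h|)^4e^{4D(h)} .
\end{equation}

We first bound $\rho=\norm{(I+B)^{-1}}$. Let $S_1=S+\Sigma_{\Delta_\theta}$, and let $Q_1,X_1$ be the matrices of Lemma~\ref{lem:main} for $S_1$. Let $\mu_i$ be the eigenvalues of $S_1^{-1}R(\varepsilon(\theta))$. Since $S_1\succeq S$, we have $\rho\le1/\min_i\mu_i$. Every term $\mu_i-1-\log\mu_i$ is nonnegative, and $\sum_i\mu_i=\norm{Q_1-X_1}_F^2$ with $\norm{Q_1}_F^2\le n$. Hence
\[
\log\rho\le1+\sum_i(\mu_i-1-\log\mu_i)\le1-2\tr Q_1^\top X_1+\norm{X_1}_F^2+\big[\log\det S_1-V_N(\theta)\big].
\]
The inequality $s/(1+s)\le\log(1+s)$ gives $\norm{\Delta_\theta}_{S_1}^2\le D$. Also, $\Sigma_{\Delta_\theta}\preceq S_1$, so $\norm\Omega\le\kappa/T$ in Lemma~\ref{lem:main}(c). For fixed $t\ge1$ and large $N$, parts (a) and (c) of that lemma and Theorem~\ref{thm:det} with $\alpha=t$ give, respectively,
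\[
\norm{e^{-2\tr Q_1^\top X_1}}_t\le e^{2t\kappa D/T}\le e^D,\qquad
\norm{e^{\norm{X_1}_F^2}}_t\le e^{2D},\qquad
\norm{e^{\log\det S_1-V_N(\theta)}}_t\le e^D .
\]
By H\"older's inequality, $\norm\rho_r\le e^{1+4D}$ for each fixed $r$ and large $N$.

Next, put $X'=X(\partial_{h_i}\Delta_\theta)$, so that $\partial_{h_i}\ell=-2\beta\tr[(I+B)^{-1}(Q-X)^\top X']$. Using $(I+B)^{-1}=I-(I+B)^{-1}B$, we find
\[
|\partial_{h_i}\ell|\le2\beta\Big(|\tr Q^\top X'|+\norm X_F\norm{X'}_F+\rho\,\norm X_F(2+\norm X_F)(1+\norm X_F)\norm{X'}_F\Big).
\]
The $L^r$ norm of the length of a zero mean Gaussian vector is at most $C_r$ times its $L^2$ norm. So Lemma~\ref{lem:main} and~\eqref{eq:sizes} bound $\norm X_F$ and $\norm{X'}_F$ in $L^r$ by $C_r(1+|h|)\beta^{-1/2}$, and $\tr Q^\top X'$ by $C_r(1+|h|)\beta^{-1}$. H\"older's inequality now gives~\eqref{eq:grad}.

\subsection{Localization of the minimizer}

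Let $r=d+1$, $a=1/(10r)$ and $g=e^{-a\ell}$. Apply Theorem~\ref{thm:det} with $\alpha=2ra\beta=\beta/5$, for which $\gamma\to3/5$. Since $\log(1+s/2)\ge\frac12\log(1+s)$, we get $\norm{g(h)}_{2r}\le e^{-a\beta D/2}$ for large $N$. With~\eqref{eq:grad} and~\eqref{eq:sizes}, this gives
\[
\E\big[g^r+|\nabla g|^r\big]\le C(1+|h|)^{4r}e^{-ra\beta D/4}\le C(1+|h|)^{4r}\Big(1+\frac{c|h|^2}\beta\Big)^{-\beta/40}\le C'(1+|h|)^{-d-1}.
\]
The last step holds for all large $\beta$, because $\beta\log(1+s/\beta)$ increases with $\beta$.

For large $N$, the unit ball in $h$ around any point of $\Theta$ lies in $\Theta^+$. Since $r>d$, Morrey's inequality bounds $g^r$ at the center by $C$ times the integral of $g^r+|\nabla g|^r$ over the ball. Consequently, for $b\ge2$,
\[
\E\sup_{\theta\in\Theta,\ |h|>b}g(h)^r\le C\int_{|h|>b-1}(1+|h|)^{-d-1}dh\le C'/b .
\]
The minimizer $\hat h$ satisfies $g(\hat h)\ge1$. Hence $\hat h=O_p(1)$.

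\subsection{Local expansion}

Define the Gaussian vector $Z$ by
\[
h^\top Z=(\beta T/\kappa)^{1/2}\,\tr\big[Q^\top X\big(h^\top(NM)^{-1/2}\Psi\big)\big].
\]
Lemma~\ref{lem:main}(a) gives $\E ZZ^\top\preceq I$.

Fix $h$. By parts (b) and (c) of the lemma, $\norm B_F=O_p(1/\beta)$, so $\ell(h)=\beta\tr B+o_p(1)$. Since $\theta\to\theta_\circ$, \eqref{eq:sm} gives $\norm{\Delta_\theta-(\theta-\theta_\circ)^\top\Psi}_S=o(\beta^{-1/2})$. By part (a), $\beta\tr Q^\top X=h^\top Z+o_p(1)$. By part (c), $\beta\norm X_F^2$ has mean $|h|^2+o(1)$ and variance at most $2\beta^2\norm\Omega\tr\Omega=O(1/\beta)$. Thus
\[
\ell(h)=|h|^2-2h^\top Z+o_p(1).
\]
On each fixed ball, \eqref{eq:grad} and Morrey's inequality show that the H\"older seminorm of $\ell$ with exponent $1-d/r$ is $O_p(1)$. The expansion is therefore uniform on the ball, which lies in $\Theta$ for large $N$. As $\hat h$ and $Z$ are $O_p(1)$, the inequality $\ell(\hat h)\le\ell(Z)$ yields $|\hat h-Z|^2=o_p(1)$. The sequence of problems was arbitrary, so (b) follows. \qed

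\section{Proof of Corollary~\ref{cor:stat}}\label{ap:cor}

By~\eqref{eq:M}, $M_n(S)=\E_\Xi[\Xi^\top S^{-1}\Xi]$, where the rows of $\sqrt n\,\Xi$ are $n$ consecutive samples of $\Psi^\top$ applied to an auxiliary two-sided white noise. Let $\hat S=R(v)\succ0$. For $c\in\Rb^d$, put $b=M_n(\Sigma_v)^{-1}c$, $\hat b=M_n(\hat S)^{-1}c$ and $\xi=\Sigma_v^{-1}\Xi b$. The Cauchy--Schwarz inequality gives
\[
c^\top\hat b=\E_\Xi[\xi^\top\Xi\hat b]\le\big(\E_\Xi[\xi^\top\hat S\xi]\big)^{1/2}\big(c^\top\hat b\big)^{1/2},
\]
so $c^\top\hat b\le\E_\Xi[\xi^\top\hat S\xi]$. Set $M_n(\hat S)^{-1}=0$ when $\hat S$ is singular. Since $\E\hat S=\Sigma_v$ and $\E_\Xi[\xi^\top\Sigma_v\xi]=c^\top b$, we obtain
\begin{equation}\label{eq:conc}
\E\,M_n(\hat S)^{-1}\preceq M_n(\Sigma_v)^{-1}.
\end{equation}

Let $U=M_n(\Sigma_v)^{1/2}M_n(\hat S)^{-1/2}$ and $\tilde Z=UZ$, with $Z$ from Appendix~\ref{ap:est} and $\tilde Z=0$ for singular $\hat S$. By~\eqref{eq:conc}, $\E\tilde Z\tilde Z^\top\preceq\E UU^\top\preceq I$ and $\E\norm U^2\le d$.

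Apply Theorem~\ref{thm:est} conditionally on $v$, with accuracy $\epsilon'$ and constant $C'$. By~\eqref{eq:conc} and Markov's inequality, the probability that neither case of that theorem applies is at most $dC'/C$. The probability in the corollary is therefore at most $\epsilon'+d(\epsilon'/\epsilon)^2+dC'/C$. Choose $\epsilon'$ small and then $C\ge C'$ large. \qed

\section{Proof of Theorem~\ref{thm:ls}}\label{ap:ls}

Let $\beta=N/n$, $S_k=R(v)+2^{-k}I$ and $J_k=nM_n(S_k)$. Then $J_{k-1}\preceq J_k\preceq2J_{k-1}$. Also, $cnI\preceq J_0\preceq CnI$. The upper bound follows from $S_0\succeq I$. The lower bound follows from $\tr S_0\le Cn$ and $(\tr\Sigma_\Delta)^2\le\tr(S_0^{-1}\Sigma_\Delta)\tr(S_0\Sigma_\Delta)$, with $\Delta=\lambda^\top\Psi$.

At stage $k$, we use Lemma~\ref{lem:main} with $x=v$ and $S=S_k$, and the coordinates $h=J_k^{1/2}(\theta-\theta_\circ)$. Put $X(h)=X(\Delta_\theta)$, $X_i=\partial_iX(0)$ and $z_k=(\tr Q^\top X_i)_{i\le d}$. By part (a) of the lemma, $z_k$ is Gaussian with covariance at most $(\kappa/T)I$.

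The components of $J_k^{-1/2}\Psi$ are orthonormal for $\norm\cdot_{S_k}$. In~\eqref{eq:sm}, each differentiation of $F^\circ/F$ with respect to $h$ yields a factor $O(n^{-1/2})$. So, for $|h|\le2$, all derivatives of $\Delta_\theta$ of orders $2$ to $d+2$ have norm $O(n^{-1/2})$. By Lemma~\ref{lem:main} and the Sobolev embedding of $W^{d,2}$ in the bounded functions, each of
\begin{equation}\label{eq:good}
|z_k|,\qquad\norm{Q^\top X_i}_F,\qquad\sup_{|h|\le1}\norm{\partial_i\partial_jX(h)}_F,\qquad\sup_{|h|\le1}|\tr Q^\top\partial_i\partial_jX(h)|
\end{equation}
has second moment $O(1/\min(n,\beta))$, uniformly in $k$.

Each quantity $Y$ in~\eqref{eq:good} is a seminorm of $w$, so $\Pr(Y>t)\le4\exp(-t^2/(8\,\E Y^2))$~\cite[Section~3.1]{lt}. For a unit vector $c$, Lemma~\ref{lem:main}(c) shows that $\norm{\sum_ic_iX_i}_F^2$ has mean $1-O(1/\beta)$. By Bernstein's inequality for Gaussian quadratic forms, it deviates from its mean by more than $t\le1$ with probability at most $2\exp(-t^2T/(8\kappa))$.

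Choose $\epsilon_N\to0$ with $\epsilon_N^2\min(n,\beta)/\log N\to\infty$. By a union bound and polarization, with probability tending to one, at all stages the quantities~\eqref{eq:good} are at most $\epsilon_N$ and $(\tr X_i^\top X_j)_{ij}=I+O(\epsilon_N)$. Let $h_k=J_k^{1/2}(\hat\theta_N^k-\theta_\circ)$. Since $h_0=O_p(\beta^{-1/2})$, we may also assume $|h_0|\le\epsilon_N$. We work on this event.

Suppose that $|h_{k-1}|\le2\epsilon_N$. In the coordinates of stage $k$, the starting point $h$ has $|h|\le\sqrt2\,|h_{k-1}|$. The normalized weight is
\[
W=S_k^{1/2}W_kS_k^{1/2}=\big(I+X(h)^\top X(h)-Q^\top X(h)-X(h)^\top Q\big)^{-1},
\]
so $\norm{W-I}_F=O(|h|)$. Let $Y_0=X(h)-\sum_ih_i\partial_iX(h)$, for which $\norm{Y_0}_F=O(\epsilon_N|h|^2)$. The new point $h_k$ minimizes $\norm{(Q-Y_0-\sum_jh_{k,j}\partial_jX(h))W^{1/2}}_F^2$. The normal equations are
\[
\sum_j\tr\big[W\partial_jX(h)^\top\partial_iX(h)\big]h_{k,j}=\tr\big[W(Q-Y_0)^\top\partial_iX(h)\big],\qquad i=1,\dots,d .
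\]
By~\eqref{eq:good}, the matrix on the left is $I+O(\epsilon_N)$, and the right side is $z_k+O(\epsilon_N|h|)$. Therefore
\begin{equation}\label{eq:rec}
|h_k-z_k|\le C\epsilon_N\big(|z_k|+|h_{k-1}|\big).
\end{equation}
For large $N$ this gives $|h_k|\le2\epsilon_N$, so~\eqref{eq:rec} holds at all stages by induction. It also gives $|h_k|\le2|z_k|+\frac12|h_{k-1}|$. Hence
\[
|h_{K-1}|\le|h_0|+2\sum_{k=1}^{K-1}2^{-(K-1-k)}|z_k|=O_p(\beta^{-1/2}).
\]
One more use of~\eqref{eq:rec} yields $\sqrt\beta\,h_K=\sqrt\beta\,z_K+o_p(1)$. Since $\beta J_K=NM_n(S_K)$ and $\beta\kappa/T\to1$, the theorem follows with $Z_N=(T/\kappa)^{1/2}z_K$. \qed

\end{document}
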